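\documentclass[preprint]{elsarticle}

\usepackage{amsthm,amsmath,amssymb}

\newcommand{\V}{\mathrm{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\boldsymbol{\alpha}}

\newtheorem{hyp}{H}
\newtheorem{propo}{Proposition}
\newenvironment{coro}[1]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]\itshape}{\end{trivlist}}

\begin{document}

\begin{frontmatter}
\title{Zero mean kernels and the ANOVA representation of the best predictor by direct integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a reproducing kernel Hilbert space and a measure, Durrande, Ginsbourger, Roustant and Carraro computed the kernel of the subspace of zero mean functions. From it they built product kernels whose best predictor has explicit ANOVA terms and Sobol indices. We prove these results in their full generality by simpler means. The zero mean kernel is found by integrating one identity twice. The main result, on the ANOVA terms, follows in one line from the fact that each factor of the product kernel has integral one. That line uses no tensor product of Hilbert spaces, no inclusion--exclusion formula and no positive definiteness.
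\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $m$ be a kernel model fitted to a few evaluations of an expensive function $f$ of $d$ variables. To measure the influence of each group of variables, one needs the ANOVA terms of $m$ and their variances. Durrande et al.~\cite{DGRC} designed a kernel for which both can be read from the coefficients of $m$. This article gives a more elementary proof of their results. We begin with the definitions and the known proofs. We then obtain the zero mean kernel, the ANOVA terms and the sensitivity indices in three propositions, numbered as in~\cite{DGRC}. No result of that paper is assumed.

\subsection{ANOVA representation and sensitivity indices}

Let $\mu=\mu_1\otimes\dots\otimes\mu_d$ be a product of probability measures on $D=D_1\times\dots\times D_d$, and let $\mathbf{X}$ have distribution $\mu$. The letters $I,J$ denote subsets of $\{1,\dots,d\}$, and $\mu_{-I}$ is the product of the $\mu_i$ with $i\notin I$.

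The ANOVA representation of $g\in L^2(\mu)$ is the orthogonal expansion $g=\sum_I g_I$ in which $g_I$ depends only on the variables $x_i$, $i\in I$, and has zero integral in each of them~\cite{Efron,Sobol}. Integrating out the variables outside $I$ removes the terms $g_J$ with $J\not\subseteq I$ and leaves the usual recursion
\begin{equation}
\int g\dd\mu_{-I}=\sum_{J\subseteq I}g_J\qquad\text{for all }I.
\label{eq:anova}
\end{equation}
This system is triangular, so it determines the $g_I$ almost everywhere. It also defines them when $g$ is only integrable. To identify an ANOVA representation, it is therefore enough to exhibit a solution of Eq.~\ref{eq:anova}.

When $0<\V(g(\mathbf{X}))<\infty$, the sensitivity index of a nonempty set $I$ is $S_I=\V(g_I(\mathbf{X}))/\V(g(\mathbf{X}))$.

\subsection{Best predictors in RKHS}

Let $K$ be the kernel of a reproducing kernel Hilbert space (RKHS) on $D$, and let $\mathbf{F}$ be the vector of the values of $f$ at points $\cX_1,\dots,\cX_n$. If the matrix $\mathrm{K}=(K(\cX_p,\cX_q))_{p,q}$ is invertible, the interpolator of least norm, or best predictor, is~\cite{Rasmussen}
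\begin{equation}
m(\mathbf{x})=\sum_{p=1}^n\alpha_p\,K(\mathbf{x},\cX_p)
\label{eq:pred}
\end{equation}
with $\ba=\mathrm{K}^{-1}\mathbf{F}$. As in~\cite{DGRC}, this standard formula is the starting point. The value of $\ba$ will play no role in the proofs.

\subsection{Zero mean ANOVA kernels and the known proofs}

The kernel of~\cite{DGRC} is
\begin{equation}
K^*(\mathbf{x},\mathbf{y})=\prod_{i=1}^d\bigl(1+k_0^i(x_i,y_i)\bigr),
\label{eq:Kstar}
\end{equation}
where $k_0^i$ reproduces the zero mean functions of a given RKHS on $D_i$. In that paper, $k_0^i$ is computed from the Riesz representer of the integral and a theorem on kernels of closed subspaces~\cite[Theorem~11]{Berlinet}. The ANOVA terms are found by identifying the RKHS of $K^*$ with a tensor product of direct sums, which rests on the sum and product theorems of Aronszajn~\cite{Aronszajn}. This space is then matched with the tensor decomposition of $L^2(\mu)$. The indices take two further covariance computations.

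Other routes have appeared since. Plumlee and Joseph~\cite{Plumlee} obtain the zero mean kernel by conditioning a Gaussian process, for bounded continuous kernels on bounded sets. Lu et al.~\cite{Lu} use the same conditioning and identify the ANOVA terms of the resulting process. The closest work to ours is that of Ginsbourger et al.~\cite[Corollary~1]{KANOVA}, who already observe that only the centering of the factors matters. They expand a square integrable kernel into $4^d$ terms, each given by a double inclusion--exclusion formula based on~\cite{Kuo}, and evaluate these terms for Eq.~\ref{eq:Kstar}. Related formulas are known for tensor trains on finite grids~\cite[Proposition~1]{TT} and for kernel dependence measures~\cite[Theorem~4]{DaVeiga}.

We decompose neither the RKHS of $K^*$, nor a process, nor a function of $2d$ variables. The predictor is a finite sum of products, and we substitute it in Eq.~\ref{eq:anova}. The tools that remain are classical. Integrating a product kernel factor by factor is done in~\cite{Chen,KANOVA}, and also in the variance computations of~\cite{DGRC}. Taking a unit normal to a hyperplane, as we do in the next section, is the first step of the textbook proof of the Riesz theorem~\cite[Theorem~4.12]{Rudin}.

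\section{The subspace of zero mean functions}

\subsection{Decomposition along a unit normal}

In this section $\mu$ is any finite measure on a set $D$, and $\cH$ is a RKHS of real functions on $D$ with kernel $k$. The hypothesis is that of~\cite{DGRC}.

\begin{hyp}
\label{hyp1}
The kernel $k$ is $\mu\otimes\mu$-measurable and $\int\sqrt{k(s,s)}\dd\mu(s)<\infty$.
\end{hyp}

Since $k(s,t)^2\le k(s,s)k(t,t)$, we may define
\begin{equation}
\begin{gathered}
R(y)=\int k(s,y)\dd\mu(s),\qquad c=\int R\dd\mu,\\
k_0(x,y)=k(x,y)-\frac{R(x)R(y)}{c},
\end{gathered}
\label{eq:k0}
\end{equation}
with the convention $k_0=k$ if $c=0$. We shall use the projection theorem: a Hilbert space is the direct sum of any closed subspace and its orthogonal complement~\cite[Theorem~4.11]{Rudin}.

\begin{propo}
\label{prop1}
Assume H\ref{hyp1}. The functions of $\cH$ with zero integral form a closed subspace $\cH_0$, and $\cH=\cH_0\oplus\cH_1$ where $\cH_1=\cH_0^\perp$ has dimension at most one. These two subspaces have reproducing kernels $k_0$ and $k-k_0$.
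\end{propo}

\begin{proof}
Every $h\in\cH$ is measurable, as a pointwise limit of linear combinations of sections $k(\cdot,y)$,\footnote{If H\ref{hyp1} refers to the completed measure, the sections are a priori measurable only for $y$ outside a null set $N$. A function of $\cH$ orthogonal to these sections vanishes outside $N$, so all functions of $\cH$ are still measurable.} and satisfies $|h(s)|\le\|h\|\sqrt{k(s,s)}$. Integration is thus a continuous linear form on $\cH$. Its null space $\cH_0$ is closed, so $\cH=\cH_0\oplus\cH_1$. The form is injective on $\cH_1$, so $\cH_1=\mathbb{R}e$, where $e$ is zero or a unit vector.

The component of $k(\cdot,y)$ in $\cH_1$ is $\langle k(\cdot,y),e\rangle e=e(y)e$. Calling $\kappa(\cdot,y)$ its component in $\cH_0$, we have
\begin{equation}
k(x,y)=\kappa(x,y)+e(x)e(y).
\label{eq:split}
\end{equation}
Each component reproduces its own subspace, because the other one is orthogonal to that subspace. Now put $a=\int e\dd\mu$ and integrate Eq.~\ref{eq:split} in $x$, then in $y$:
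\begin{equation*}
R(y)=a\,e(y),\qquad c=a^2 .
\end{equation*}
If $e\ne0$, then $a\neq0$ and $e(x)e(y)=R(x)R(y)/c$. If $e=0$, then $c=0$. In both cases $\kappa=k_0$.
\end{proof}

The proofs of the next section need only one property of $k_0$:
\begin{equation}
\int k_0(x,y)\dd\mu(x)=0\qquad\text{for all }y.
\label{eq:zero}
\end{equation}
It is contained in Proposition~\ref{prop1}. When $c\neq0$, as the formula for $k_0$ in~\cite{DGRC} presupposes, it is also immediate from Eq.~\ref{eq:k0}: the integral equals $R(y)-cR(y)/c$.

\paragraph{Example 1}
For $k(x,y)=\min(x,y)$ and the uniform measure on $[0,1]$, we get $R(y)=y-y^2/2$ and $c=1/3$. This example shows that Proposition~\ref{prop1} needs the completeness of $\cH$. If the linear span of the sections had such an orthogonal decomposition, the computation above would place $R=ae$ in this span. But the sections are piecewise linear and $R$ is a parabola.

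\subsection{A remark on Riemann sums}

A Riemann sum is the integral against a measure with finite support. Only finitely many values of $k$ are then integrated, so H\ref{hyp1} is no restriction and Proposition~\ref{prop1} applies.

\begin{coro}{Corollary of Proposition 1:}
If one fixed Riemann sum replaces both integrals in Eq.~\ref{eq:k0}, the resulting function is the reproducing kernel of the subspace of $\cH$ on which this sum vanishes.
\end{coro}

\section{Application to sensitivity analysis}
\label{sec:main}

We return to the product of probability measures. For each $i$, let $k^i$ satisfy H\ref{hyp1} for $\mu_i$, and let $k_0^i$ be given by Eq.~\ref{eq:k0}. Sums and products of positive semidefinite kernels are positive semidefinite, so $K^*$ is a reproducing kernel. This fact serves only to interpret Eq.~\ref{eq:pred} as a best predictor.

Write $u_{ip}(x_i)=k_0^i(x_i,\cX_{p,i})$, where $\cX_{p,i}$ is the $i$th coordinate of $\cX_p$, and let $\mathbf{k}_0^i=(u_{i1},\dots,u_{in})^t$. For an arbitrary $\ba\in\mathbb{R}^n$, put
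\begin{equation}
m=\sum_{p=1}^n\alpha_p\prod_{i=1}^d(1+u_{ip}),
\qquad
m_I=\sum_{p=1}^n\alpha_p\prod_{i\in I}u_{ip}
=\Bigl(\bigodot_{i\in I}\mathbf{k}_0^i\Bigr)^{t}\ba .
\label{eq:m}
\end{equation}
Here $\odot$ is the entrywise product and empty products equal one. The choice $\ba=\mathrm{K}^{-1}\mathbf{F}$ gives the best predictor for $K^*$. By Eq.~\ref{eq:zero}, each $u_{ip}$ is integrable with $\int u_{ip}\dd\mu_i=0$.

\subsection{ANOVA terms of $m$}

\begin{propo}
\label{prop2}
For every $I$, the function $m_I$ of Eq.~\ref{eq:m} is the term of index $I$ in the ANOVA representation of $m$.
\end{propo}

\begin{proof}
Each factor $1+u_{ip}$ has integral one, so integrating out a variable erases its factor. Expanding the factors that remain gives
\begin{equation*}
\int m\dd\mu_{-I}=\sum_{p=1}^n\alpha_p\prod_{i\in I}(1+u_{ip})=\sum_{J\subseteq I}m_J ,
\end{equation*}
which is Eq.~\ref{eq:anova}.
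\end{proof}

\subsection{Sensitivity indices of $m$}

Let $\Gamma_i$ be the $n\times n$ matrix with entries $\int u_{ip}u_{iq}\dd\mu_i$, and let $1_{n\times n}$ be the matrix of ones. We suppose that the $\Gamma_i$ exist, which means $u_{ip}\in L^2(\mu_i)$, and that $\V(m(\mathbf{X}))>0$. Both conditions are implicit in~\cite{DGRC}, since the formula below has no meaning without them.

\begin{propo}
\label{prop3}
The $m_I$ are pairwise orthogonal in $L^2(\mu)$, and for $I\neq\emptyset$ the sensitivity index of $m$ is
\begin{equation}
S_I=\frac{\ba^t\bigl(\bigodot_{i\in I}\Gamma_i\bigr)\ba}
{\ba^t\bigl(\bigodot_{i=1}^d(1_{n\times n}+\Gamma_i)-1_{n\times n}\bigr)\ba}.
\label{eq:S}
\end{equation}
\end{propo}

\begin{proof}
Integrate $m_Im_J=\sum_{p,q}\alpha_p\alpha_q\prod_{i\in I}u_{ip}\prod_{i\in J}u_{iq}$ one variable at a time. An index $i$ contributes $1$, $0$ or $(\Gamma_i)_{pq}$ according as it lies in none, one or both of $I$ and $J$. The integral is therefore $0$ if $I\neq J$, and $\ba^t(\bigodot_{i\in I}\Gamma_i)\ba$ if $I=J$. For $I\ne\emptyset$ the function $m_I$ has mean zero, so the latter is its variance. By orthogonality these variances add up to $\V(m(\mathbf{X}))$, and their sum is the denominator of Eq.~\ref{eq:S} with its product expanded.
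\end{proof}

\paragraph{Example 2: No RKHS is needed}
Take $k(x,y)=|x-y|$ with the uniform measure on $[0,1]$. Then $R(y)=y^2-y+1/2$, $c=1/3$ and $k_0(x,x)=-3R(x)^2<0$, so $k_0$ is not a reproducing kernel. Yet Eq.~\ref{eq:zero} holds, and the proofs of Propositions~\ref{prop2} and~\ref{prop3} apply unchanged to the functions of Eq.~\ref{eq:m}.

\paragraph{Example 3: Square integrability}
On $(0,1)$ with the uniform measure, let $g(x)=x^{-1/2}-2$ and $k(x,y)=1+g(x)g(y)$. The function $g$ is integrable with zero integral, so H\ref{hyp1} holds and $k_0(x,y)=g(x)g(y)$. As $g\notin L^2$, the existence of the $\Gamma_i$ does not follow from H\ref{hyp1}. Proposition~\ref{prop2} covers this kernel too, since its proof never leaves $L^1$.

\section{Extension to regularization}

For $\lambda>0$, the minimizer of $\sum_p(h(\cX_p)-F_p)^2+\lambda\|h\|^2$ over the RKHS of $K$ is given by Eq.~\ref{eq:pred} with $\ba=(\mathrm{K}+\lambda\mathrm{I})^{-1}\mathbf{F}$~\cite{Rasmussen}. Since $\ba$ was arbitrary in Section~\ref{sec:main}, this case is already proved.

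\begin{coro}{Corollary of Propositions 2 and 3:}
With $\ba=(\mathrm{K}+\lambda\mathrm{I})^{-1}\mathbf{F}$, Eq.~\ref{eq:m} gives the ANOVA terms of the regularized predictor for $K^*$. Under the conditions of Proposition~\ref{prop3}, Eq.~\ref{eq:S} gives its sensitivity indices.
\end{coro}

\section{Concluding remarks}

We have recovered the three propositions of~\cite{DGRC}, the formula for $k_0$ and the corollaries. The original proofs are short on the page, so the simplification lies mainly in the theory they call on. For Propositions~\ref{prop1} and~\ref{prop3} the saving is modest. The first no longer invokes a representer or a theorem on subspace kernels, and in the third a single integral gives the orthogonality, the numerator and the denominator.

For the main result, Proposition~\ref{prop2}, the Hilbert space theory disappears altogether. Its proof needs neither the tensor products of~\cite{DGRC}, nor the Gaussian processes of~\cite{Plumlee,Lu}, nor the inclusion--exclusion expansion of~\cite{KANOVA}. Apart from the degenerate case $c=0$, it does not even need Proposition~\ref{prop1}. It consists of the identity $R(y)-cR(y)/c=0$ and the expansion of a finite product.

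\end{document}
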